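# A Note on Look-Ahead Particle Samplers for Random Walks with Absorbing Barriers

Claude

*Autonomous unpublished manuscript*

## Abstract

In this article we ask whether looking ahead improves the particle estimate of the survival probability of a lazy symmetric random walk in $\{1,\dots,d\}$. The hard obstacle sampler, the reflected sampler and the Doob sampler look $0$, $1$ and infinitely many steps ahead. We compare all depths $\ell$, under acceptance-rejection selection, through the growth rate in time of the relative second moment. We prove that every depth $1\le\ell\le ad^2$ is strictly worse than depth $0$, for every number $N\ge2$ of particles, where $a>0$ depends only on the laziness. Depths beyond a larger multiple of $d^2$ are better. This reverses a comparison stated by Del Moral and Jasra. We also find the exact dependence on the depth as $N$ and $d$ tend to infinity at arbitrary relative speeds. For any primitive absorbed chain on a finite set, look-ahead loses less than a factor $2$ as $N\to\infty$, and this constant is optimal.

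## 1 Introduction

The probability that a Markov chain stays in a domain for a long time is usually too small for direct simulation. An old remedy, going back to Rosenbluth and Rosenbluth [15], is to forbid the fatal moves and to correct with a weight. Another is to run $N$ copies of the chain and to replace each absorbed copy by a survivor [2, 7]. The two can be combined by reading the weight as a survival probability, which turns a hard obstacle into a soft one [8].

Del Moral and Jasra [9] compared these methods for a random walk between two absorbing barriers. Their samplers move the particles with the free walk, with the walk conditioned to survive one step, or with the walk conditioned to survive for ever. This suggests conditioning on $\ell$ steps, and raises a simple question. *How far must the particles look ahead before they do better than particles which do not look at all?*

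Earlier work suggests that one step is enough. Look-ahead is a standard way of reducing the variance of importance weights [13]. Johansen and Doucet [11] showed that full adaptation can increase the asymptotic variance of a filtering estimate. However, Bon and Lee [1] proved that, with multinomial selection and a small modification, adaptation never increases the asymptotic variance. Multinomial selection is wasteful when absorption is rare (see [6] for the same issue in filtering), so the samplers of [9] only replace the killed particles. For this rule, [9, Section 4.4] states that the hard sampler has the larger variance. On the other hand, for independent particles in transport problems, the best treatment of absorption is known to depend on the parameters [14].

We show that the answer is of order $d^2$ steps, uniformly over $N\ge2$, and that a shorter look-ahead does harm. The reason is as follows. A particle close to a barrier of a wide interval will almost certainly be killed, whichever sampler is used. The hard sampler records this death by the deterministic factor $1-1/N$. The soft sampler records a factor at each of a random number of visits to the last site. In the limit the two records have the same mean, and the second is noisier.

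Our criterion is the fixed-$N$ growth rate of Whiteley and Lee [16]. For multinomial selection and mixing models, bounds of order $1/N$ on this rate follow from [4, 16]. For Fleming-Viot systems with hard killing, [5] gives a central limit theorem at a fixed horizon and [3] gives time-uniform weak convergence. To order two samplers we need more, namely the exact coefficient of $1/N$ with an error that is uniform in $d$. We prove such an expansion for general finite absorption models under a stability condition. Bounded populations are treated separately by a Brownian limit. All the comparisons concern the normalizing constant and the selection rule of [9].

Section 2 fixes the notation and Section 3 presents the models. The algorithms and the main results are in Section 4. Section 5 contains the estimates on Feynman-Kac semigroups, and Section 6 the variance analysis. Two limit calculations are placed in the appendix.

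## 2 Notation

Let $S=\{1,\dots,d\}$ with $d\ge2$, and set $D=d+1$, $\partial S=\{0,D\}$ and $\alpha=\pi/D$. We write $\|f\|$ for the supremum norm and $\mu(f)=\sum_x\mu(x)f(x)$.

The empirical measure of a configuration $x=(x_1,\dots,x_N)$ is $m=N^{-1}\sum_i\delta_{x_i}$. Thus $m(f)$ is a function of $x$.

The letters $a$ and $C$ denote positive constants which may change from line to line. Unless otherwise stated, they depend only on the parameter $\theta$ below.

## 3 Description of the models

### 3.1 The absorbed random walk

Fix $\theta\ge0$ and put $c=1/(2+\theta)$. The walk $X_n$ has transitions $K(x,x\pm1)=c$ and $K(x,x)=\theta c$. Let $T$ be its exit time from $S$, and let $Q$ be the restriction of $K$ to $S\times S$. Given an initial law $\eta_0$ on $S$, the quantity to be estimated is
$$\mathcal Z_n=\mathbb P(T>n)=\eta_0Q^n(1).$$
The top eigenvalue of $Q$ is $\lambda=1-\epsilon$. We have $\mu Q=\lambda\mu$, $Qh=\lambda h$ and $\mu(1)=\mu(h)=1$, where
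$$\epsilon=4c\sin^2\frac\alpha2,\qquad \mu(x)=\tan\frac\alpha2\,\sin(x\alpha),\qquad h(x)=\frac2D\cot\frac\alpha2\,\sin(x\alpha).\tag{1}$$
Note that $\epsilon\le1/2$, that $\epsilon$ is of order $d^{-2}$, and that $h(x)\le\min(4/\pi,\,4x/D)$.

### 3.2 Obstacles seen $\ell$ steps ahead

For $\ell\ge1$ let $\psi_\ell=Q^{\ell-1}(1)$, so that $\psi_\ell(x)=\mathbb P_x(T\ge\ell)$. On $S$ we define
$$Q_\ell(x,y)=\frac{Q(x,y)\psi_\ell(y)}{\psi_\ell(x)}=g_\ell(x)M_\ell(x,y),\qquad g_\ell=\frac{\psi_{\ell+1}}{\psi_\ell},\qquad k_\ell=1-g_\ell.\tag{2}$$
The Markov transition $M_\ell$ is the first step of the walk conditioned to survive $\ell$ steps. The killing probabilities satisfy
$$k_1=c\,1_{\{1,d\}},\qquad k_{\ell+1}=M_\ell(k_\ell),\qquad\text{hence}\quad\|k_{\ell+1}\|\le\|k_\ell\|\le c.\tag{3}$$
For $\ell=0$ we work on $S\cup\partial S$, with $\psi_0=1$, $g_0=1_S=1-k_0$ and $Q_0(x,y)=1_S(x)K(x,y)$.

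The depths $0$ and $1$ give the hard and the soft obstacle models of [9]. For $\theta>0$, $M_\ell$ converges to the Doob transition as $\ell\to\infty$.

Every $Q_\ell$ has top eigenvalue $\lambda$. The normalized left and right eigenvectors are
$$\mu_0=\mu K,\quad h_0=h/\lambda,\qquad\text{and}\qquad \mu_\ell=\lambda^{1-\ell}\psi_\ell\,\mu,\quad h_\ell=\lambda^{\ell-1}h/\psi_\ell\quad(\ell\ge1).\tag{4}$$

**Proposition 3.1.** *Let $\theta>0$. For all $d\ge2$ and $\ell\ge0$ we have $\mu_\ell(y)\le C/d$ and $\|h_\ell-1\|\le Ce^{-a\ell\epsilon}$. In addition, for $n\epsilon\ge1$,*
$$\left|Q^n_\ell(x,y)-\lambda^nh_\ell(x)\mu_\ell(y)\right|\le Ce^{-an\epsilon}\,\lambda^nh_\ell(x)\mu_\ell(y).\tag{5}$$

Estimates of this type for $Q$ are known in much greater generality [10]. A short proof is given in Section 5.1.

## 4 Sampling algorithms

### 4.1 The acceptance-rejection particle sampler

Consider a matrix $P(x,y)=g(x)M(x,y)$ on a finite set, with $M$ Markov and $0\le g\le1$. Put $k=1-g$ and $G=m(g)$.

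In one step of the sampler $\xi_n=(\xi_n^i)_{i\le N}$, a particle at $x_i$ is killed with probability $k(x_i)$. It is then replaced by one of the $N$ particles, chosen proportionally to $g$. After that, all particles move according to $M$. Thus, given $\xi_n=x$, the new particles are independent with laws
$$P(x_i,\cdot)+k(x_i)\,mP/G,\qquad 1\le i\le N.\tag{6}$$
The system is frozen if $G=0$.

Let $m_n$ be the empirical measure of $\xi_n$, and set $Z_n=\prod_{p<n}G(\xi_p)$ and $\gamma_n=Z_nm_n$. Averaging (6) over $i$ gives the unbiasedness property
$$\mathbb E(\gamma_{n+1}(f)\mid\xi_0,\dots,\xi_n)=\gamma_n(Pf).\tag{7}$$
Second moments are described by the matrix
$$\mathcal TF(x)=G(x)^2\,\mathbb E_x(F(\xi_1)),\qquad\text{for which}\qquad\mathcal T^nF(x)=\mathbb E_x(Z_n^2F(\xi_n)).$$

We use the following condition, in which $H\ge1$.

**(H)** *There are $\lambda=1-\epsilon\in[1/H,1)$, a probability $\omega$ and a function $\phi\ge0$ such that $\omega P=\lambda\omega$, $P\phi=\lambda\phi$, $\omega(\phi)=1$ and, for all $f$ and $n\ge0$,*
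$$\|\lambda^{-n}P^nf-\omega(f)\phi\|\le He^{-n\epsilon/H}\|f\|.$$

No lower bound on $g$ or $\phi$ is required. Let $\Lambda$ be the spectral radius of $\mathcal T$, and define
$$\Upsilon_N=\log(\Lambda/\lambda^2),\qquad\sigma^2=(1-\lambda^2)\,\omega(\phi^2)-2\lambda\,\omega(k\phi)-\omega(k^2).\tag{8}$$

**Theorem 4.1.** *Under (H) there is a constant $C$, depending only on $H$, such that for all $N\ge2$*
$$|N\Upsilon_N-\sigma^2|\le C\,\epsilon\,N^{-1/3}.$$

The proof is in Section 6.2. The constant $\sigma^2$ is the slope in time of the usual asymptotic variance at equilibrium, as in [9]. The content of the theorem is that the horizon goes to infinity first, and that the error is proportional to $\epsilon$.

### 4.2 Particle samplers with look-ahead

The sampler of depth $\ell$ takes $P=Q_\ell$, with independent initial particles of law proportional to $\psi_\ell\,\eta_0$. By (7), for $n\ge\ell$,
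$$\mathcal Z_n^{(\ell)}=\eta_0(\psi_\ell)\,Z_{n-\ell+1}$$
is an unbiased estimate of $\mathcal Z_n$. We write $\mathcal T_\ell$, $\Lambda_\ell$, $\Upsilon_N^{(\ell)}$ and $\sigma^2_\ell$ for the associated quantities.

When $\theta>0$, the matrix $\mathcal T_\ell$ is irreducible on $\{G>0\}$ and its other rows vanish. Hence, for every $\eta_0$,
$$\Upsilon_N^{(\ell)}=\lim_{n\to\infty}\frac1n\log\mathbb E\left[\left(\mathcal Z_n^{(\ell)}/\mathcal Z_n\right)^2\right].$$
A larger rate therefore means an exponentially larger variance. Our main result is the following.

**Theorem 4.2.** *Let $\theta>0$. There are $a,C>0$, depending only on $\theta$, such that for all $d\ge2$ and all $N\ge2$:*

1. $a/(Nd^2)\le\Upsilon_N^{(0)}\le C/(Nd^2)$;
2. $\Upsilon_N^{(\ell)}\ge(1+a)\,\Upsilon_N^{(0)}$ *whenever* $1\le\ell\le ad^2$;
3. $\Upsilon_N^{(\ell)}\le Ce^{-a\ell/d^2}\,\Upsilon_N^{(0)}$ *for all* $\ell\ge1$.

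The proof occupies Sections 6.3 and 6.4. The constant in the second assertion comes from a compactness argument and is not explicit.

The condition $N\ge2$ is necessary. For $N=1$ the algorithm is plain importance sampling, and $\mathcal T_\ell\le Q_\ell$ gives $\Upsilon_1^{(\ell)}\le-\log\lambda=\Upsilon^{(0)}_1$.

For large populations the dependence on the depth can be computed. Let $T_0$ be the hitting time of $0$ by the walk on $\mathbb Z$, and set
$$v_\star=\frac{64}{3\pi^2},\qquad c_0=1,\qquad c_\ell=\frac1c\sum_{x=1}^{\ell}x\,\frac{\mathbb P_x(T_0=\ell)^2}{\mathbb P_x(T_0\ge\ell)}\quad(\ell\ge1).$$
Put $V(0)=v_\star$ and, for $t>0$,
$$V(t)=\frac4\pi\int_0^\pi\sin^2y\;\frac{\frac4\pi e^{-t}\sin y+\partial_tu_t(y)}{u_t(y)}\,dy,\qquad u_t(y)=\frac4\pi\sum_{j\text{ odd}}e^{-j^2t}\,\frac{\sin jy}j.$$

**Theorem 4.3.** *Let $\theta>0$, and let $N\to\infty$ and $d\to\infty$ with no relation between them.*

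1. *For fixed $\ell\ge0$ we have $N\Upsilon_N^{(\ell)}/\epsilon\to v_\star-c_\ell$. The sequence $c_\ell$ is strictly decreasing, with $c_1=1/(2+\theta)$ and $c_\ell\le1/(\ell+1)$.*
2. *If $\ell\to\infty$ and $\ell\epsilon\to t\in[0,\infty)$, then $N\Upsilon_N^{(\ell)}/\epsilon\to V(t)$. The function $V$ is continuous and decreases strictly from $v_\star$ to $0$.*

The proof is in the appendix. In this limit each extra step of look-ahead makes the sampler worse, and the rate climbs from $v_\star-1\approx1.16$ towards $v_\star\approx2.16$. It comes down only on the scale $1/\epsilon$ of the mean lifetime, and it breaks even at the unique root of $V(t)=v_\star-1$. The limiting ratio of the soft rate to the hard rate exceeds $1.43$ for every $\theta>0$.

### 4.3 Hard versus soft obstacles

For the constants $\sigma^2_\ell$ there is an explicit threshold, which also covers $\theta=0$.

**Proposition 4.4.** *For all $\theta\ge0$ and $d\ge17$ we have $\sigma_1^2>\sigma_0^2$.*

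Take $\eta_0=\mu$ and $f=h$ in the variance formulae of [9, Sections 4.3 and 4.4]. In the notation used there, they give
$$v_n^{hard}(h)\sim n\lambda^2\sigma_0^2\qquad\text{and}\qquad v_{n-1}^{soft}(Qh)\sim n\lambda^2\sigma_1^2.$$
The inequality $v_n^{hard}(f)\ge v_{n-1}^{soft}(Qf)$ stated in [9] thus fails for $d\ge17$ and large $n$. In its proof [9, Section 6.2.1], the Cauchy-Schwarz inequality is also applied to a subtracted sum, where it acts in the opposite direction.

The definitions (2) and (4) make sense for any primitive substochastic matrix $Q$, with $K$ sending the missing mass to a cemetery state. The possible loss is then bounded by a universal constant.

**Proposition 4.5.** *Let $Q$ be a primitive substochastic matrix on a finite set, with top eigenvalue $\lambda<1$. For every $\ell\ge1$,*
$$\lim_{N\to\infty}\Upsilon_N^{(\ell)}/\Upsilon_N^{(0)}=\sigma_\ell^2/\sigma_0^2<2.$$
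*The constant $2$ cannot be lowered, even for $\ell=1$ and two states.*

Both propositions are proved in Section 5.2.

## 5 Some properties of the Feynman-Kac semigroups

### 5.1 Spectral decompositions

**Proof of Proposition 3.1.** With $\lambda_j=c(\theta+2\cos j\alpha)$ we have
$$Q^n(x,y)=\frac2D\sum_{j=1}^d\lambda_j^n\sin(jx\alpha)\sin(jy\alpha).$$
For $2\le j\le d$,
$$\lambda-\lambda_j=4c\sin\tfrac{(j+1)\alpha}2\sin\tfrac{(j-1)\alpha}2\ge\frac{4c(j^2-1)}{D^2},\qquad\lambda+\lambda_j\ge2\theta c\ge\frac{2\theta c(j^2-1)}{D^2}.$$
It follows that
$$|\lambda_j|/\lambda\le e^{-a(j^2-1)\epsilon}.\tag{9}$$
The term $j=1$ of the decomposition is $\lambda^nh(x)\mu(y)$, and $|\sin jz|\le j\sin z$ on $[0,\pi]$. This proves (5) for $Q$ whenever $n\epsilon\ge1/2$. The other depths follow from $Q_\ell^n(x,y)=Q^n(x,y)\psi_\ell(y)/\psi_\ell(x)$ and $Q_0^n=1_SQ^{n-1}K$.

Let $\ell\ge1$. From $1\ge h/\|h\|$ we get $\psi_\ell\ge\lambda^{\ell-1}h/\|h\|$, that is, $h_\ell\le4/\pi$. If $(\ell-1)\epsilon\ge1/2$, summing the estimate for $Q^{\ell-1}$ over $y$ gives $|1/h_\ell-1|\le Ce^{-a\ell\epsilon}$. Otherwise $\lambda^{1-\ell}\le e$. In both cases $\|h_\ell-1\|\le Ce^{-a\ell\epsilon}$ and $\lambda^{1-\ell}\psi_\ell\le C$, and the latter bound gives $\mu_\ell\le C/d$. For $\ell=0$ these assertions are immediate. ∎

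Consequently, for $\theta>0$, all the models $Q_\ell$ satisfy (H) with a constant $H$ depending only on $\theta$. For $n\epsilon\ge1$ this follows from (5), and for $n\epsilon<1$ we use $\lambda^{-n}\le e^2$.

### 5.2 The first order constants

Let $\chi_\ell=\mu_\ell(h_\ell^2)\ge1$. Since $\mu_\ell(k_\ell)=\epsilon$, the measure $\rho_\ell=k_\ell\mu_\ell/\epsilon$ is a probability. Formula (8) becomes
$$\frac{\sigma_\ell^2}\epsilon=(1+\lambda)\chi_\ell-2\lambda\,\rho_\ell(h_\ell)-\rho_\ell(k_\ell),\qquad\frac{\sigma_0^2}\epsilon=\frac{1+\lambda}\lambda\,\chi_1-1.\tag{10}$$
For $\ell\ge1$ we have $\chi_\ell=\lambda^{\ell-1}\mu(h^2/\psi_\ell)$. The Cauchy-Schwarz inequality gives $\lambda^2h^2\le\psi_{\ell+1}\,Q(h^2/\psi_\ell)$. Dividing by $\psi_{\ell+1}$ and integrating against $\mu$, we find
$$\chi_{\ell+1}\le\chi_\ell.\tag{11}$$
Neither (10) nor (11) uses the special form of $Q$.

**Proof of Proposition 4.4.** The measure $\rho_1$ is uniform on $\{1,d\}$. Therefore
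$$\frac{\sigma_1^2-\sigma_0^2}\epsilon=1-c-2\lambda h(1)-\epsilon\,\frac{1+\lambda}\lambda\,\chi_1.$$
We have $c\le1/2$, $h(1)\le4/D$, $\chi_1\le4/\pi$ and $\epsilon\le\pi^2/(2D^2)$. For $D\ge18$ we also have $(1+\lambda)/\lambda\le2.1$. The right side is then at least $1/2-8/D-14/D^2>0$. ∎

**Proof of Proposition 4.5.** By the Perron-Frobenius theorem each $Q_\ell$ satisfies (H) for some $H$, so Theorem 4.1 gives the limit. By (10) and (11),
$$\sigma_\ell^2\le2\epsilon\chi_1\le2\epsilon(2\chi_1-1)<2\sigma_0^2.$$
For optimality, let $\delta\to0$ in
$$Q=\begin{pmatrix}1-\delta^2&\delta^2\\ \delta^2&1-\delta-\delta^2\end{pmatrix}.$$
The top eigenvector $(1,r)$ satisfies $\epsilon=\delta^2(1-r)$ and $r=\delta^2/(\delta+\delta^2-\epsilon)\le\delta$. The measure $\rho_1$ is carried by the second state. Hence $\chi_1\to1$, $\rho_1(h)\to0$ and $\rho_1(k_1)=\delta$. By (10), $\sigma_1^2/\epsilon\to2$ and $\sigma_0^2/\epsilon\to1$. ∎

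## 6 Variance analysis

### 6.1 Second moment identities

In this subsection and the next we consider a general model satisfying (H), and constants depend only on $H$. As in [4], we work with pairs of distinct particles. Set
$$F_f=\frac1{N^2}\sum_{i\ne j}f(x_i)f(x_j)=m(f)^2-\frac{m(f^2)}N,$$
$$R_f=(1-G^2)\,m(f^2)-2G\,m(kf)\,m(f)-m(k^2)\,m(f)^2.$$
By (6) and conditional independence,
$$\mathcal TF_f=m(Pf)^2-\frac1N\,m\left([G\,Pf+k\,m(Pf)]^2\right).$$
Expanding the square, we obtain
$$\mathcal TF_f=F_{Pf}+\frac1NR_{Pf},\qquad\mathcal T(m(f))=G\,m(Pf),\qquad|R_f|\le5\|f\|^2(1-G).\tag{12}$$
These relations remain true when $G=0$. Since $\gamma_p(k)=Z_p-Z_{p+1}$ and $k=1-P(1)$, we also have
$$\sum_{p\ge0}\gamma_p(k)\le1,\qquad\sum_{p\ge0}P^pk\le1.\tag{13}$$

By (7), $m(P^n1)^2\le\mathcal T^n1\le m(P^n1)$, so that $\lambda^2\le\Lambda\le\lambda$. Let $\nu$ be a probability on configurations with $\nu\mathcal T=\Lambda\nu$. Testing this equation on $1$ and on $F_\phi$ gives
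$$\nu(1-G)\le\nu(1-G^2)=1-\Lambda\le2\epsilon\tag{14}$$
and
$$N\left(\Lambda/\lambda^2-1\right)\nu(F_\phi)=\nu(R_\phi).\tag{15}$$

### 6.2 Large populations

The function $R_\phi$ is the expression (8) for $\sigma^2$, with $m$ in place of $\omega$. Its mean is only of order $\epsilon$, so concentration of $m$ at a typical time is not enough to evaluate it. We need concentration at the killing times, and we obtain it from a maximal inequality.

**Proof of Theorem 4.1.** Start the sampler from $\xi_0\sim\nu$. The variance bounds in Steps 2 and 3 are discrete counterparts of the martingale estimates in [5].

*Step 1: concentration under $\nu$.* Let $\omega(f)=0$. Iterating (12),
$$\nu(F_f)=\Lambda^{-n}\nu(F_{P^nf})+\frac1N\sum_{p=1}^n\Lambda^{-p}\,\nu(R_{P^pf}).$$
By (H), $\Lambda^{-p}\|P^pf\|^2\le H^2e^{-2p\epsilon/H}\|f\|^2$. Letting $n\to\infty$ and using (14), we get $\nu(F_f)\le5H^3\|f\|^2/N$. Thus, for every $f$,
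$$\nu\left([m(f)-\omega(f)]^2\right)\le C\|f\|^2/N.\tag{16}$$

*Step 2: fixed times.* By (12) and (13),
$$\mathcal T^pF_f=F_{P^pf}+\frac1N\sum_{q<p}\mathcal T^qR_{P^{p-q}f}\le m(P^pf)^2+\frac{5\|f\|^2}N.$$
So the variance of $\gamma_p(f)$ given $\xi_0$ is at most $6\|f\|^2/N$. Applying (16) to $P^pf$, we conclude that
$$\sup_p\,\mathbb E\left([\gamma_p(f)-\lambda^p\omega(f)]^2\right)\le C\|f\|^2/N.\tag{17}$$

*Step 3: a maximal inequality.* Suppose that $f\ge0$ and $Pf\le f$. Write $\gamma_p(f)=A_p+L_p$, where
$$L_p=\sum_{q<p}\left[\gamma_{q+1}(f)-\gamma_q(Pf)\right].$$
Then $L_p$ is a martingale and $A_p$ is nonincreasing. By (12), the conditional variance of $L_{q+1}-L_q$ equals
$$\frac{Z_q^2}N\left[G\,m(P(f^2))-m((Pf)^2)+R_{Pf}\right](\xi_q).$$
This is at most $\gamma_q(v+5\|f\|^2k)/N$, where
$$0\le v:=P(f^2)-(Pf)^2\le P(f^2)-f^2+2\|f\|(f-Pf).$$
Telescoping gives $\sum_qP^qv\le3\|f\|^2$. By (7), (13) and Doob's inequality, $\mathbb E\sup_pL_p^2\le32\|f\|^2/N$. In particular, (17) also holds with $A_p$ in place of $\gamma_p(f)$.

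Split $\{0,\dots,n\}$ into at most $r$ intervals, on each of which $\lambda^p$ varies by at most $1/r$. On each interval, $A_p$ lies between its values at the two endpoints. Therefore
$$\mathbb E\max_{p\le n}|A_p-\lambda^p\omega(f)|\le\|f\|\left(1/r+C\sqrt{r/N}\right).$$
Taking $r=\lceil N^{1/3}\rceil$ and letting $n\to\infty$ yields
$$\mathbb E\sup_p|\gamma_p(f)-\lambda^p\omega(f)|\le C\|f\|N^{-1/3}.$$

This bound applies to $1$ and to $\phi$. It also applies to $2\|\phi\|\phi-\phi^2$, because $P(\phi^2)\ge\lambda^2\phi^2$. Since $\|\phi\|\le H+1$, we obtain
$$\mathbb E(\Delta)\le CN^{-1/3}\qquad\text{for}\qquad\Delta=\sum_{f\in\{1,\phi,\phi^2\}}\sup_p|\gamma_p(f)-\lambda^p\omega(f)|.\tag{18}$$

*Step 4: evaluation of $\nu(R_\phi)$.* We have
$$Z_p^2R_\phi(\xi_p)=\gamma_p(k)\,(Z_p+Z_{p+1})m_p(\phi^2)-2\gamma_p(k\phi)\,Z_{p+1}m_p(\phi)-\gamma_p(k^2)\,Z_pm_p(\phi)^2.$$
For $f\in\{\phi,\phi^2\}$ we have $Z_p|m_p(f)-\omega(f)|\le C\Delta$. Moreover $|Z_p-\lambda^p|\le\Delta$ and $Z_{p+1}\le Z_p$. Hence
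$$\left|Z_p^2R_\phi(\xi_p)-\lambda^p\gamma_p(e)\right|\le C\Delta\,\gamma_p(k),\qquad e:=(1+\lambda)\omega(\phi^2)k-2\lambda k\phi-k^2.$$
By (13), the function $e_\star=\sum_p\lambda^pP^pe$ satisfies $\|e_\star\|\le C$. Also $\omega(e_\star)=\sigma^2/(1-\lambda^2)$. We sum over $p$ and take expectations. Using (13), (18) and then (16), we get
$$\frac{\nu(R_\phi)}{1-\Lambda}=\nu(m(e_\star))+O(N^{-1/3})=\frac{\sigma^2}{1-\lambda^2}+O(N^{-1/3}).\tag{19}$$

By (16), $\nu(F_\phi)=1+O(N^{-1/2})$. For $N$ larger than a constant, (12), (14) and (15) then give $\Lambda/\lambda^2-1=O(\epsilon/N)$. Thus $1-\Lambda=(1-\lambda^2)(1+O(1/N))$, and the theorem follows by inserting (19) into (15). For the remaining values of $N$ it suffices to note that $0\le\Upsilon_N\le H\epsilon$ and $|\sigma^2|\le C\epsilon$. ∎

### 6.3 Hard obstacles and long look-ahead

We return to the walk with $\theta>0$, and put $n_\star=\lceil1/\epsilon\rceil$. For every $\ell$,
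$$\Lambda_\ell^{n_\star}\ge\lambda^{2n_\star}\ge e^{-6}.\tag{20}$$

**Proof of Theorem 4.2, assertions 1 and 3.** Theorem 4.1 gives $\Upsilon_N^{(\ell)}\le C\epsilon/N$ for all $\ell$.

For the lower bound take $\ell=0$. Since $0\le\Lambda_0/\lambda^2-1\le1$, it is enough to bound this quantity below by $a\epsilon/N$. This is clear if $\Lambda_0\ge\lambda(1-\epsilon/2)$, so we assume the contrary.

Let $\beta=\nu(m(h_0))$. By (20) and (5),
$$e^{-6}\le\nu(\mathcal T_0^{n_\star}1)\le\nu(m(Q_0^{n_\star}1))\le C\beta.$$
The second identity in (12) gives
$$\nu((1-G)\,m(h_0))=(1-\Lambda_0/\lambda)\,\beta\ge\epsilon\beta/2.$$
Here $k_0h_0=0$, $k_0^2=k_0$ and $m(h_0)^2\le G\,m(h_0^2)$. It follows that $R_{h_0}\ge(1-G)\,m(h_0)^2$. By the Cauchy-Schwarz inequality and (14),
$$\nu(R_{h_0})\ge\frac{(\epsilon\beta/2)^2}{2\epsilon}\ge a\epsilon.$$
Since $0\le F_{h_0}\le C$, assertion 1 follows from (15).

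Now let $\ell\epsilon$ be so large that Proposition 3.1 gives $\|h_\ell-1\|\le1/2$. Then $F_{h_\ell}\ge1/8$. For the constant function $1$ we have $R_1=m(k_\ell)^2-m(k_\ell^2)\le0$, and therefore
$$R_{h_\ell}\le C\|h_\ell-1\|(1-G).$$
By (14) and (15), $N\Upsilon_N^{(\ell)}\le C\epsilon e^{-a\ell\epsilon}$. For bounded $\ell\epsilon$ this inequality is contained in the first line of the proof. Together with assertion 1, it proves assertion 3. ∎

### 6.4 Short look-ahead

We first treat a fixed population.

**Proposition 6.1.** *Fix $\theta>0$ and $N\ge2$. If $d\to\infty$ with $\ell\ge1$ and $\ell\epsilon\to0$, then*
$$\liminf\left(\Upsilon_N^{(\ell)}-\Upsilon_N^{(0)}\right)/\epsilon>0.$$

Let $\mathcal O=(0,\pi)^N$, and let $B$ consist of $N$ independent Brownian motions with generator $\partial_y^2$. Let $\tau$ be the exit time of $B$ from $\mathcal O$, and let $I$ be the almost surely unique coordinate which exits. We write $y^{i\to j}$ for the vector $y$ with $y_i$ replaced by $y_j$. For a continuous $F:\mathcal O\to[0,1]$ define
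$$U_0(t,y)=\mathbb E_y\left[F(B_t);\,\tau>t\right],\qquad U_{r+1}(t,y)=\mathbb E_y\Big[\frac1{N-1}\sum_{j\ne I}U_r\big(t-\tau,B_\tau^{I\to j}\big);\,\tau<t\Big].$$
Thus $U_r$ is the contribution of the paths with exactly $r$ deaths in the Fleming-Viot system of [2]. Put
$$s=\frac1N,\qquad w=\frac{1-sc}{1+s-sc},\qquad b_0=(1-s)^2,\qquad b_1=(1-s)w.$$
Since $(1-sc)-(1-s)(1+s-sc)=s^2(1-c)$, we have $0<b_0<b_1<1$.

**Lemma 6.2.** *In the setting of Proposition 6.1, let $F_d$ be $[0,1]$-valued functions of the configuration such that $F_d(x_d)\to F(y)$ whenever $\alpha x_d\to y\in\mathcal O$. If $\alpha x_d\to y\in\mathcal O$ and $n\epsilon\to t>0$, then*
$$\limsup\mathcal T_0^nF_d(x_d)\le\sum_{r\ge0}b_0^r\,U_r(t,y),\qquad\liminf\mathcal T_\ell^nF_d(x_d)\ge\sum_{r\ge0}b_1^r\,U_r(t,y).$$

The lemma is proved in the appendix. To turn it into a comparison of eigenvalues, we pair a left eigenvector of one sampler with a right eigenvector of the other.

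**Proof of Proposition 6.1.** Constants may now depend on $N$. We work along a subsequence realizing the lower limit. Let $\nu_d$ be a probability with $\nu_d\mathcal T_\ell=\Lambda_\ell\nu_d$. Let $F_d\ge0$ satisfy $\mathcal T_0F_d=\Lambda_0F_d$ and $\|F_d\|=1$.

Let $E_\delta$ be the set of configurations with $\alpha x_i\notin(\delta,\pi-\delta)$ for some $i$. By Proposition 3.1, the entries of $Q_j^{n_\star}$ are at most $C/d$ for every $j\ge0$. Using $Z_n^2\le Z_n$ and (7), we obtain
$$\|\mathcal T_j^{n_\star}1_{E_\delta}\|\le C(\delta+1/d).$$
With (20), this has two consequences.

* We have $\nu_d(E_\delta)\le C(\delta+1/d)$. Along a subsequence, the rescaled measures $\nu_d$ therefore converge to a probability $\nu_\infty$ on $\mathcal O$.
* Evaluating $\mathcal T_0^{n_\star}F_d$ at a maximum of $F_d$ gives $\max_{E_\delta^c}F_d\ge e^{-6}-C(\delta+1/d)$.

Next we check equicontinuity. Let $x,x'\notin E_\delta$, let $u\in(0,1)$, and set $p=\lfloor u/\epsilon\rfloor$. Up to the first exit, the hard particles are independent walks and $Z=1$. By Kolmogorov's inequality, an exit occurs by time $p$ with probability at most $Cu/\delta^2$. Since $\theta>0$, the total variation distance between $K^p(z,\cdot)$ and $K^p(z',\cdot)$ is at most $C|z-z'|/\sqrt p$ [12, Section 2.4]. From $F_d=\Lambda_0^{-p}\mathcal T_0^pF_d$ we deduce, for large $d$,
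$$|F_d(x)-F_d(x')|\le C\left(u/\delta^2+\alpha|x-x'|/\sqrt u\right).$$
Along a further subsequence, $F_d$ thus converges locally uniformly on $\mathcal O$ to a continuous $F$. By the second consequence above, $F$ is not identically zero. The killed heat kernel is positive, so $U_0(t,y)>0$ and $U_1(t,y)>0$ for all $t>0$ and $y\in\mathcal O$.

The two eigenvalue equations give
$$\left(\Lambda_\ell^{n_\star}-\Lambda_0^{n_\star}\right)\nu_d(F_d)=\nu_d\left(\mathcal T_\ell^{n_\star}F_d-\mathcal T_0^{n_\star}F_d\right).$$
By Lemma 6.2, Skorokhod's representation and Fatou's lemma, the lower limit of the right side is at least
$$(b_1-b_0)\,\nu_\infty(U_1(1,\cdot))>0.$$
As $0\le\nu_d(F_d)\le1$, we get $\liminf(\Lambda_\ell^{n_\star}-\Lambda_0^{n_\star})>0$. Both terms lie in $(0,1]$, so $\liminf n_\star\log(\Lambda_\ell/\Lambda_0)>0$. ∎

**Proof of Theorem 4.2, assertion 2.** Suppose that no constant $a$ works. Then there are triples $(d_j,\ell_j,N_j)$ with
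$$1\le\ell_j\le d_j^2/j\qquad\text{and}\qquad\Upsilon_{N_j}^{(\ell_j)}<(1+1/j)\,\Upsilon_{N_j}^{(0)}.$$
In particular $d_j\to\infty$ and $\ell_j\epsilon\to0$. After passing to a subsequence, each of $N_j$ and $\ell_j$ is either constant or tends to infinity.

If $N_j$ is constant, assertion 1 shows that the difference of the two rates is at most $C\epsilon/j$. This contradicts Proposition 6.1.

If $N_j\to\infty$, we use Theorem 4.3, whose proof does not rely on Theorem 4.2. It shows that the ratio of the rates has a limit of at least $(v_\star-c)/(v_\star-1)>1$. This is again a contradiction. ∎

## Appendix

### Proof of Lemma 6.2

With space scaled by $\alpha$ and time by $\epsilon$, the walk and its exit time converge jointly to Brownian motion and its exit time from $(0,\pi)$. We prove by induction on $J$, for all admissible sequences and their subsequences, that
$$\limsup\mathcal T_0^nF_d(x_d)\le\sum_{r<J}b_0^rU_r(t,y)+b_0^J,\qquad\liminf\mathcal T_\ell^nF_d(x_d)\ge\sum_{r<J}b_1^rU_r(t,y).\tag{21}$$
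The case $J=0$ is trivial, and the lemma follows by letting $J\to\infty$.

*The hard sampler.* Until the first exit, the particles are independent walks and $G=1$. We realize their convergence to $B$ almost surely. On $\{\tau>t\}$ the terminal value converges to $F(B_t)$. On $\{\tau<t\}$, for large $d$, only particle $I$ exits at the first exit time. The next step contributes the factor $G^2=b_0$. It leads to a configuration whose rescaling tends to $B_\tau^{I\to j}$, with $j\ne I$ uniform. The Markov property, the induction hypothesis and the reverse Fatou lemma give the first bound in (21) at rank $J+1$.

*One look-ahead particle.* Write $k=k_\ell$. Let $Y$ be the killed chain with transition $Q_\ell$, and let $\zeta$ be the last time at which it is alive. By (2), $(Y_p)_{p\le\zeta}$ has the law of $(X_p)_{p\le T-\ell}$ given $T\ge\ell$. Suppose that the rescaled starting point converges in $(0,\pi)$. Since $\ell\epsilon\to0$, the rescaled pair $(Y_{\cdot\wedge\zeta},\zeta)$ converges to a stopped Brownian motion $B^1$ and its exit time.

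Let $\tau_\delta$ be the first time at which $\alpha Y\notin(\delta,\pi-\delta)$, with $\tau_\delta=\infty$ if $Y$ is killed before this happens. Then
$$\mathbb E\sum_{p\le\zeta,\ p<\tau_\delta}k(Y_p)=\mathbb P(\zeta<\tau_\delta)\longrightarrow0.\tag{22}$$

Put $W_p=\prod_{q<p}(1-sk(Y_q))$ and $W=W_{\zeta+1}$. From any starting point, using $k\le c$,
$$1-\mathbb E(W)=s\,\mathbb E\sum_{p\le\zeta}k(Y_p)W_p=s\,\mathbb E(W_\zeta)\le\frac s{1-sc}\,\mathbb E(W).$$
Hence $\mathbb E(W)\ge w$.

Let $(B^1,W_\infty)$ be any subsequential limit in law of the rescaled path together with $W$. Let $\Phi\ge0$ be a bounded continuous function of the rescaled path stopped at $\tau_\delta$. The strong Markov property and (22) give
$$\mathbb E(W\Phi)\ge w\,\mathbb E(\Phi)-o(1).$$
Stopping at the exit from $(\delta,\pi-\delta)$ is almost surely continuous for Brownian paths. So the conditional mean of $W_\infty$, given $B^1$ up to that exit, is at least $w$. As $\delta\downarrow0$ these $\sigma$-fields increase and generate $B^1$. By martingale convergence,
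$$\mathbb E(W_\infty\mid B^1)\ge w.\tag{23}$$

*The look-ahead sampler.* By (6),
$$\mathcal T_\ell(x,x')=G^2\prod_i\Big[\Big(1+\frac{k(x_i)}{NG}\Big)Q_\ell(x_i,x_i')+\frac{k(x_i)}{NG}\sum_{j\ne i}Q_\ell(x_j,x'_i)\Big].$$
We keep the terms in which at most one particle is replaced by another. Since $\prod_i(1+k(x_i)/(NG))\ge1/G$, we obtain $\mathcal T_\ell\ge\mathcal A+\mathcal B$, where
$$\mathcal A(x,x')=G\prod_iQ_\ell(x_i,x_i'),\qquad\mathcal B(x,x')=\frac GN\sum_i\sum_{j\ne i}k(x_i)\,Q_\ell(x_j,x_i')\prod_{l\ne i}Q_\ell(x_l,x_l').$$
Consequently
$$\mathcal T_\ell^nF_d\ge\mathcal A^nF_d+\sum_{p<n}\mathcal A^p\,\mathcal B\,\mathcal T_\ell^{n-p-1}F_d.\tag{24}$$

Let $\mathbf Y=(Y^1,\dots,Y^N)$ be independent copies of $Y$ started from $x_d$, and put $\bar\zeta=\min_i\zeta^i$. The first term of (24) equals
$$\mathbb E\Big[\prod_{q<n}G(\mathbf Y_q)\,F_d(\mathbf Y_n);\ \bar\zeta\ge n\Big].$$
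The sum in (24) equals
$$(1-s)\sum_i\mathbb E\Big[\prod_{q\le\bar\zeta}G(\mathbf Y_q)\,\frac1{N-1}\sum_{j\ne i}\sum_zQ_\ell(Y^j_{\bar\zeta},z)\;\mathcal T_\ell^{n-\bar\zeta-1}F_d(\mathbf Y^{i,z});\ \zeta^i<n\wedge\min_{l\ne i}\zeta^l\Big].$$
Here $\mathbf Y^{i,z}$ has $i$-th coordinate $z$, and its other coordinates are $Y^l_{\bar\zeta+1}$.

Take a subsequence realizing the lower limit in (21). Along a further subsequence, Skorokhod's representation lets us assume the following, almost surely and with the $N$ particles independent. The rescaled paths and lifetimes converge, each $W^i$ converges to some $W^i_\infty$, and the sums in (22) tend to $0$ for all rational $\delta$.

On $\{\tau>t\}$ the product of the factors $G$ tends to $1$. The first term therefore tends to $U_0(t,y)$.

On $\{\tau<t\}$ the coordinates $j\ne I$ stay away from the barriers up to time $\tau$. Hence $\sum_{q\le\bar\zeta}k(Y^j_q)\to0$ for $j\ne I$, which gives
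$$\prod_{q\le\bar\zeta}G(\mathbf Y_q)\to W^I_\infty\qquad\text{and}\qquad\sum_zQ_\ell(Y^j_{\bar\zeta},z)\to1.$$
In addition, $\alpha\mathbf Y^{I,z}\to B_\tau^{I\to j}$ for the sites $z$ within one step of $Y^j_{\bar\zeta}$. We apply the induction hypothesis along each path, and then Fatou's lemma. The lower limit of the sum is at least
$$(1-s)\,\mathbb E\Big[W_\infty^I\,\frac1{N-1}\sum_{j\ne I}\sum_{r<J}b_1^r\,U_r\big(t-\tau,B_\tau^{I\to j}\big);\ \tau<t\Big].$$
By independence and (23), $\mathbb E(W^I_\infty\mid B)\ge w$. The last expression is thus at least $\sum_{r<J}b_1^{r+1}U_{r+1}(t,y)$. This completes the induction. ∎

### Proof of Theorem 4.3

By Theorem 4.1 and Section 5.1, it is enough to find the limit of $\sigma_\ell^2/\epsilon$. We examine the three terms of (10).

*The term $\rho_\ell(k_\ell)$.* Fix $\ell\ge1$ and let $d>2\ell$. Near each barrier, $\psi_\ell$ and $k_\ell$ agree with their analogues for the walk on $\{1,2,\dots\}$ killed at $0$. Moreover $k_\ell$ vanishes at distance greater than $\ell$ from $\partial S$. Since
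$$\frac{\mu(x)}\epsilon=\frac{\sin(x\alpha)}{2c\sin\alpha}\to\frac x{2c},$$
we obtain $\rho_\ell(k_\ell)\to c_\ell$.

On the half-line, $Q$ is symmetric and preserves the function $x\mapsto x$. By (3) and Jensen's inequality,
$$c\,c_{\ell+1}=\sum_xx\,\psi_{\ell+1}(x)\,(M_\ell k_\ell)^2(x)<\sum_xx\,Q(\psi_\ell k_\ell^2)(x)=c\,c_\ell.$$
The inequality is strict because of the term $x=\ell+1$.

The hitting time theorem and the reflection principle give
$$\mathbb P_x(T_0=\ell)=\frac x\ell\,\mathbb P_0(X_\ell=x),\qquad\mathbb P_x(T_0>\ell)=\mathbb P_0(-x<X_\ell\le x).$$
Conditioning on the number of nonzero steps shows that each of the $x$ values $x,x-2,\dots,2-x$ is at least as likely for $X_\ell$ as the value $x$. Hence $\|k_\ell\|\le1/(\ell+1)$ for $d>2\ell$, and so $c_\ell\le1/(\ell+1)$. Since $\|k_\ell\|$ is nonincreasing in $\ell$, we also have $\rho_\ell(k_\ell)\to0$ whenever $\ell$ and $d$ both tend to infinity.

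*The other terms when $\ell\ge1$ and $\ell\epsilon\to0$.* For each $\delta>0$, Kolmogorov's inequality shows that $\psi_\ell\to1$ uniformly on $[\delta D,(1-\delta)D]$. Also $\lambda^\ell\to1$ and $h_\ell$ is bounded. Therefore
$$\chi_\ell=\mu(hh_\ell)\to\frac8{\pi^2}\int_0^\pi\sin^3y\,dy=\frac{v_\star}2.$$

Extend $\psi_\ell$ by $0$ on $\partial S$. The nonnegative function $k_\ell\psi_\ell=\psi_\ell-Q\psi_\ell$ is $-c$ times the second difference of $\psi_\ell$. So $\psi_\ell$ is concave, and it is symmetric about $D/2$. Let $z=\lfloor\delta D\rfloor$ with $\delta<1/4$. Then
$$\sum_{2z<x<D-2z}k_\ell(x)\psi_\ell(x)=2c\left[\psi_\ell(2z+1)-\psi_\ell(2z)\right]\le\frac{2c\,(1-\psi_\ell(z))}z=o(1/D).$$
As $\mu/\epsilon\le CD$, these sites have vanishing mass under $\rho_\ell$.

For $x\le2z$, concavity gives $\psi_\ell(x)\ge x\psi_\ell(2z)/(2z)$, and hence $h_\ell(x)\le8\delta+o(1)$. The same bound holds near the other barrier. Letting $\delta\to0$, we find $\rho_\ell(h_\ell)\to0$. By (10), this proves assertion 1, including $\ell=0$, and the limit in assertion 2 for $t=0$.

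*The other terms when $\ell\epsilon\to t>0$.* The spectral decomposition gives
$$\psi_\ell(x)=\frac2D\sum_{j\le d,\ j\text{ odd}}\lambda_j^{\ell-1}\cot\frac{j\alpha}2\,\sin(jx\alpha).$$
We have $(1-\lambda_j)/\epsilon\le j^2$, with convergence to $j^2$ for each $j$. By (9) and dominated convergence, uniformly in $y=x\alpha$,
$$\frac{\psi_\ell(x)-u_t(y)}{\sin y}\to0,\qquad\frac{k_\ell(x)\psi_\ell(x)/\epsilon+\partial_tu_t(y)}{\sin y}\to0.$$
Moreover $u_t(y)\ge e^{-t}\sin y$. Hence $k_\ell/\epsilon$ converges uniformly to $\kappa_t=-\partial_t\log u_t$. Passing to the limit in the Riemann sums,
$$\chi_\ell\to V_1(t):=\frac8{\pi^2}\int_0^\pi\frac{e^{-t}\sin^3y}{u_t(y)}\,dy,\qquad\rho_\ell(h_\ell)=\frac{\mu(hk_\ell)}\epsilon\to V_2(t):=\frac2\pi\int_0^\pi\kappa_t(y)\sin^2y\,dy.$$
Thus $\sigma_\ell^2/\epsilon\to2V_1(t)-2V_2(t)=V(t)$.

*Properties of $V$.* The series for $u_t(y)/\sin y$ shows that $V$ is real analytic on $(0,\infty)$, and that $V_1$ and $V_2$ tend to $1$ as $t\to\infty$. Continuity at $0$ follows from the case $t=0$ by a diagonal choice of $(d,\ell)$. By (11), $V_1$ is nonincreasing. It remains to show that $V_2$ is nondecreasing.

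The function $\kappa_t$ does not depend on $\theta$, so we may take $\theta=1$ and $d$ even. Then $M_\ell(x,x+1)+M_\ell(x+1,x)\le1$. Writing $\nabla f(x)=f(x+1)-f(x)$, we have
$$\nabla M_\ell f(x)=M_\ell(x,x-1)\nabla f(x-1)+\left[1-M_\ell(x,x+1)-M_\ell(x+1,x)\right]\nabla f(x)+M_\ell(x+1,x+2)\nabla f(x+1).$$
So $M_\ell$ preserves the class of symmetric functions which are nonincreasing on $\{1,\dots,d/2\}$. By (3), every $k_\ell$ belongs to this class. Hence $\kappa_t$ is nonincreasing on $(0,\pi/2)$.

Let $r_t=\partial_y\log u_t$. On $(0,\pi/2)$ we have $\partial_tr_t=-\partial_y\kappa_t\ge0$, and $r_t(y)\to\cot y$ as $t\to\infty$. By symmetry, $|\cot y-r_t(y)|$ is nonincreasing in $t$ for every $y\in(0,\pi)$. The heat equation gives $\kappa_t=-\partial_yr_t-r_t^2$, and an integration by parts yields
$$V_2(t)=1-\frac2\pi\int_0^\pi\left(\cot y-r_t(y)\right)^2\sin^2y\,dy.$$
Therefore $V_2$ is nondecreasing and $V$ is nonincreasing. Being analytic and not constant, $V$ is strictly decreasing. ∎
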